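# A Linear Work Parallel Approximation Scheme for the Weighted Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic parallel algorithm with a performance ratio of $1-\varepsilon$ for the weighted matching problem in arbitrary graphs. On a priority CRCW PRAM with unit cost arithmetic on the weights it needs work $|E|\,\varepsilon^{-2-o(1)}$ and depth $\varepsilon^{-4-o(1)}\log^{O(1)}|V|$, where the $o(1)$ terms depend only on $\varepsilon$. For fixed $\varepsilon$ the work is linear and the depth is polylogarithmic. The linear time algorithms of Drake and Hougardy (ratio $1/2$) and of Duan and Pettie (ratio $1-\varepsilon$) are sequential. The work bound of the parallel scheme of Huang and Su contains powers of $\log|V|$ and a large power of $1/\varepsilon$.

**Keywords.** approximation algorithms, parallel algorithms, graph algorithms, maximum weight matching

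## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated, with $m$ edges, and with positive edge weights $w$. A *matching* is a set of pairwise disjoint edges. A vertex that it does not cover is *free*. The weighted matching problem asks for a matching of the largest possible total weight, which we denote by $\mathrm{opt}(G)$. An algorithm has *performance ratio* $c$ if its output always weighs at least $c\cdot\mathrm{opt}(G)$.

The problem can be solved exactly in time $O(nm+n^2\log n)$ [9], and in time $O(m\sqrt n\log(nN))$ for integer weights up to $N$ [6]. In linear time, Preis [17] reached the ratio $1/2$, and Drake and Hougardy [4] did the same with their much simpler Path Growing Algorithm. Duan and Pettie [5] reached the ratio $1-\varepsilon$ in time $O(m\varepsilon^{-1}\log\varepsilon^{-1})$. For bipartite graphs, Zheng and Henzinger [18] removed the logarithm.

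The algorithms in [4] and [5] extend one path at a time. We ask whether the linear bound can be kept by an algorithm that is also fast in parallel. Such an algorithm is measured by its *work*, the total number of operations, and by its *depth*, the parallel time.

Hougardy and Vinkemeier [14] obtained the ratio $1-\varepsilon$ in polylogarithmic depth with $n^{O(1/\varepsilon)}$ processors. The closest earlier result is due to Huang and Su [15]. They use $O(m)$ processors and depth polynomial in $\log n$ and $1/\varepsilon$, so their work bound exceeds $m$ by such a polynomial. Its degree in $1/\varepsilon$ is large: the streaming version of their algorithm makes $O(\varepsilon^{-39})$ passes, which Chen [3] recently reduced to $O(\varepsilon^{-2}\log\varepsilon^{-1})$ in that model. For the parallel auction algorithm in bipartite graphs [16], the work bounds given in [1] grow at least like $\varepsilon^{-4}$. Linear work is known for maximal matchings, both with randomization [2] and without [11].

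In this paper we obtain, deterministically and for every $0<\varepsilon\le 1/2$, the performance ratio $1-\varepsilon$ with

$$\text{work }\ m\,\varepsilon^{-2}\,2^{O(\sqrt{\log(1/\varepsilon)})}\qquad\text{and depth }\ \varepsilon^{-4}\,2^{O(\sqrt{\log(1/\varepsilon)})}\log^{O(1)}n .$$

We know of no earlier deterministic scheme with linear work and polylogarithmic depth. We do not improve the sequential bound: on one processor, the algorithm in [5] depends better on $\varepsilon$.

Several ingredients are borrowed. The scaling and the relaxed optimality conditions follow [5] and [10], and the depth first search with blossoms is that of Gabow and Tarjan [10]. Simultaneous searches coordinated by maximal matchings appear in [12]. Size limits for search trees appear in [8], and paying for unfinished parts by changing weights appears in [15]. The reduction to a small range of weights is from [1], building on [13]; we include a proof.

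The new part is the treatment of a search that reaches its size limit. Its free vertex is moved to the tip of the search path, much as an auction passes on an unassigned bidder, and is dealt with in later rounds. It may land among very heavy edges. An exchange argument (Lemma 5) shows that the resulting loss does not depend on the weights of these edges.

Our model is the priority CRCW PRAM with polynomial address space. The graph is given by adjacency arrays in which the two copies of an edge are linked. Adding, subtracting and comparing weights, multiplying them by a power of two, and taking $\lfloor\log_2\cdot\rfloor$ cost one unit each. Besides prefix sums we use the following result of Ghaffari and Jiang [11, Theorem 6.2].

**Fact.** *A maximal matching of a simple graph with $n$ vertices and $m$ edges can be computed deterministically with work $O(n+m)$ and depth $\log^{O(1)}n$.*

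## 2 The Tree Growing Algorithm

The algorithm is shown in Figure 1. Let $b=2^k$ be the least power of two with $b\ge C/\varepsilon$, where $C$ is a sufficiently large constant. For an integer $r$, the *window* $G_r$ is the graph formed by the edges with weight in $[b^{3r-1},b^{3r+4})$. Every edge lies in at most two windows.

```
TreeGrowingAlgorithm (G, w, ε)
1  delete all edges of weight less than (max w)/(bn)
2  for every nonempty window G_r do A_r := Window(G_r)
3  for all r at once, delete from A_r the edges that meet an edge of
   one of A_{r+2}, A_{r+4}, ...
4  return a maximum weight matching in the union of the sets A_r
```
*Figure 1: The Tree Growing Algorithm.*

After line 3 the sets with even index form one matching, and those with odd index form another. So line 4 has to deal only with paths and cycles.

The procedure Window is shown in Figure 2, and its terms are explained below. Its input is scaled so that the weights lie in $[1,b^5)$. Its parameters are the power of two $q\in[bk^2,2bk^2)$ and

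$$J=\lceil\sqrt{\log_2 q}\,\rceil,\qquad \rho=2^{J+1}.$$

An iteration of the loop in line 2 is a *scale*, and an iteration of the loop in line 5 is an *epoch*.

```
Window (G, w)
1   M := ∅, N := ∅, no blossoms, y(v) := b^5/2 for all v
2   for i := 1 to 6k do begin
3       λ := b^5/2^(i+1), δ := λ/q, f(v) := y(v) − λ for all v
4       μ := twice the size of a maximal matching among the edges
             whose input weight exceeds λ
5       for j := 0 to J−1 do begin
6           Q := 2^j·q, s := 2·ρ^(j+1)·Q, θ := μ/(Q·s)
7           repeat
8               run a pass and flip the paths of its successes
9               if it had at most θ successes then make a dual step
10          until Q dual steps have been made in this epoch
11      end
12      change the weights of all edges of M, all blossom edges and all
        edges of negative slack so that their slack becomes 0
13      Z := union of the paths of M ⊕ N that have an end free in M
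14      N := M ⊕ Z
15  end
16  return N
```
*Figure 2: The procedure for one window.*

**Blossoms and slacks.** As in Edmonds' algorithm [7], we keep a nested family of *blossoms*. A blossom is an odd cycle of vertices or smaller blossoms. The edges of these cycles are the *blossom edges*. For every vertex $v$ of a blossom $B$, the blossom edges in $B$ contain a perfect matching of $B-v$.

The maximal blossoms and the vertices outside all blossoms are the *nodes*. We store the edges of $M$ between nodes and the free vertex of each free node. Inside a node, $M$ is completed by blossom edges. Hence an alternating path of nodes can be *flipped*, that is, its matched and unmatched edges can be exchanged.

Every vertex has a value $y(v)$, and every blossom has a value $z(B)$. The *slack* of an edge is

$$\sigma(uv)=y(u)+y(v)+\sum_{B\ni u,v}z(B)-w(uv),$$

where $w$ denotes the current, possibly changed, weights. Between passes the following conditions hold.

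* (I1) Every edge has $\sigma\ge-2\delta$. Edges of $M$ and blossom edges have $\sigma\le2\delta$.
* (I2) Every $z(B)$ is a nonnegative multiple of $2\delta$, and it is positive if $B$ is maximal.
* (I3) Every $y(v)-f(v)$ is a nonnegative multiple of $\delta$.

A node is *low* if it contains a vertex with $y(v)=f(v)$. In a free low node we let such a vertex be the free one. A free node that is not low is a *root*. The two nodes joined by an edge $e\in M$ are *blocked* if $\sigma(e)<0$, and they form a *pair* otherwise.

Let $H$ be the multigraph on the nodes that are not blocked, whose edges are the unmatched edges of negative slack between different nodes. Alternating paths will consist of edges of $H$ and the edges of pairs.

**A pass.** Every root grows an alternating tree of *inner* and *outer* nodes. The outer nodes are grouped into *new blossoms*, and a single outer node counts as a trivial one. The *base* of a new blossom is its node nearest to the root. Every outer node $x$ has an alternating path $P(x)$ of even length from the root to $x$. Every tree has a stack of outer nodes, which at first holds the root.

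A tree is *full* if it contains $s$ pairs. It is *running* if it is neither full nor frozen and its stack is not empty. Let $x$ be the top of the stack of a running tree.

If $x$ is low, the tree has a *success* with the path $P(x)$, and all its nodes are *frozen*. Otherwise an edge $xu$ of $H$ is *useful* in the following three cases, and the tree may carry out the corresponding move.

* *Grow.* The node $u$ belongs to a pair $u,u'$ that lies in no tree. Add $u$ as an inner and $u'$ as an outer node, extend $P(x)$ by $u,u'$ to obtain $P(u')$, and push $u'$.
* *Shrink.* The node $u$ is outer in the same tree, and the base of its new blossom joined the tree later than that of $x$. Merge the tree path between the two new blossoms into one new blossom. Its inner nodes $t$ become outer and are pushed, beginning with the one nearest to $u$. The path $P(t)$ consists of $P(x)$, the edge $xu$, and $P(u)$ traversed backwards from $u$ to $t$.
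* *Meet.* The node $u$ is not frozen, and it is either outer in another tree or free and low. This is a success with the augmenting path formed by $P(x)$, $xu$ and, in the first case, $P(u)$. Freeze the tree of $x$, the node $u$, and the tree of $u$ if there is one.

An edge that is not useful may be *discarded at $x$*. When all edges at $x$ have been discarded at $x$, the node is popped. The pass ends when no tree is running. The moves of different trees may be interleaved in any order. The paths of the successes are disjoint, because the trees are. If no dual step follows, the trees and the new blossoms are forgotten.

**Lemma 1** *In every tree, the path $P(x)$ of the top node contains all nodes of the stack. If an edge has been discarded at both ends and neither end is frozen, then both ends lie in the same new blossom.*

**Proof.** Let $\beta$ be a root or a node pushed by a Grow move. We claim that, as long as $\beta$ is on the stack, the following holds.

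$(*)$ The node $\beta$ is a base, and every node added or pushed after $\beta$ lies in the new blossom of $\beta$ or below it in the tree.

We also claim that the base belonging to any node on the stack is itself on the stack.

A Grow move clearly preserves both claims. In a Shrink move, the base $\alpha$ of $x$ is on the stack. By $(*)$, the new blossom of $u$ lies below that of $\alpha$, so $\alpha$ remains the base. No absorbed base is on the stack, since by $(*)$ the node $x$ would then lie in its subtree. So Shrink preserves both claims as well. Popping does too, because a base is pushed before the other nodes of its new blossom.

By induction, $P(v)$ runs through the inner nodes and new blossoms on the tree path to $v$, and it enters each new blossom at its base. Hence the paths defined by Shrink are simple. The path of each node on the stack is an initial segment of the path of the node above it. This gives the first statement.

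Now let the edge $xu$ be discarded first at $u$ and later at $x$. At the later moment both ends are outer. They lie in the same tree, as the edge would otherwise be useful. Let $\beta$ be the base of $x$ at that moment.

When the edge was discarded at $u$, the node $x$ was already in the tree, and hence so was $\beta$. Thus $\beta$ was on the stack at both moments, and $u$ is equal to $\beta$ or was pushed after it. By $(*)$, at the later moment $u$ lies in the new blossom of $\beta$ or below it. If it were below, the edge would be useful. $\square$

**A dual step.** For every full tree that is not frozen, first flip the path $P(x)$ of its top node. This moves the free vertex into $x$. Then give every node a sign.

* The sign is $+1$ for blocked, frozen and inner nodes, and for all nodes on flipped paths.
* The sign is $-1$ for the outer nodes of unfrozen trees whose new blossom is not met by a flipped path.
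* The sign is $0$ for all other nodes.

The nontrivial new blossoms of sign $-1$, with those nested in them, are added to the family with $z=0$. The others are forgotten. Raise by $2\delta$ the weight of each edge of $M$ that joins two frozen nodes and has nonnegative slack.

Next add $\delta$ times its sign to every $y(v)$, and subtract $2\delta$ times its sign from $z(B)$ for every maximal blossom $B$. Finally, dissolve maximal blossoms with $z=0$ as long as there are any.

**Lemma 2** *The conditions (I1)–(I3) hold before and after every iteration of lines 8–9.*

**Proof.** They hold at the start of a scale by line 1 or line 12, since $\delta$ is halved from one scale to the next. Flipping preserves them, because the edges that enter $M$ are edges of $H$ or blossom edges. The edges of new blossoms come from $H$ or from $M$, so they satisfy (I1).

Consider a dual step. By Lemma 1, all nodes of sign $-1$ have been popped. So they are not low, and (I3) is preserved. A maximal blossom of sign $+1$ had $z\ge2\delta$, so (I2) is preserved. Slacks inside a maximal blossom do not change. Any other slack changes by $\delta$ times the sum of the signs of its two ends, apart from the raised weights.

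Let $e\in M$ join different maximal blossoms or vertices. If $\sigma(e)<0$, both ends have sign $+1$, and the new slack is less than $2\delta$. Otherwise $e$ is the edge of a pair that was not flipped. If the pair is frozen, the raised weight cancels the change. If it is not, the signs are $0,0$ or $+1,-1$. Here we use that a flipped path which meets a new blossom passes through its base and the inner node above it, if there is one.

An unmatched edge of nonnegative slack loses at most $2\delta$. It remains to consider an unmatched edge $xu$ of negative slack in which $x$ has sign $-1$. If $u$ has sign $+1$, the slack is unchanged. Otherwise $u$ is not blocked, so the edge belongs to $H$ and was discarded at $x$.

At that moment $u$ was frozen or in a tree. Since its sign is not $+1$, it is now an outer node of an unfrozen tree and lies on no flipped path. By Lemma 1 it has been popped, so the edge was discarded at both ends. Again by Lemma 1, $x$ and $u$ lie in the same new blossom, and the slack is unchanged. $\square$

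By (I3) and induction over the scales, $y(v)\ge f(v)\ge\lambda$ for all $v$. So an edge of input weight at most $\lambda$ has had positive slack so far. It has never been in $M$ or in a blossom, and its weight has never been changed. With $\mathrm{opt}$ the optimum of the window, line 4 therefore gives

$$|M|\le\mu\qquad\text{and}\qquad\lambda\mu\le2\,\mathrm{opt}.\tag{1}$$

Moreover, every matching contains at most $\mu$ edges whose weight has been changed.

## 3 The work is linear

**Theorem 1** *In the model of Section 1, for $0<\varepsilon\le1/2$, the Tree Growing Algorithm can be implemented deterministically with work $m\,\varepsilon^{-2}\,2^{O(\sqrt{\log(1/\varepsilon)})}$ and depth $\varepsilon^{-4}\,2^{O(\sqrt{\log(1/\varepsilon)})}\log^{O(1)}n$.*

We first count the passes and then bound the cost of one pass.

**Lemma 3** *Epoch $j$ has at most $Q+4\rho Q^2$ passes and ends with at most $\mu/\rho^{j+1}$ roots. At the end of a scale, the sum of $y(v)-f(v)$ over the free vertices is at most $\delta\mu$.*

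**Proof.** A dual step raises $y(v)$ by at most $\delta$. So after $j$ epochs

$$y(v)-f(v)\le\lambda+\delta q(2^j-1)=2^j\lambda .$$

The right hand side is $Q\delta$ for the value $Q$ of epoch $j$.

A root that is not an end of a flipped path has sign $-1$ in every dual step. Hence every root present at the start of the epoch is matched or becomes low during the epoch. A new root arises only in a dual step, at the far end of a flipped path $P(x)$. By (1) there are at most $\mu/s$ full trees, and there are at most $\theta$ successes. So the number of roots created in the epoch is at most

$$Q(\mu/s+\theta)\le 2Q\mu/s=\mu/\rho^{j+1}.$$

Every success removes a root. For $j\ge1$ the epoch therefore has at most $2\mu/\rho^j$ successes. This also holds for $j=0$. Indeed, no node is low before $q$ dual steps have been made, so every success of that epoch enlarges $M$, and $|M|$ never decreases. A pass without a dual step has more than $\theta$ successes. The number of such passes is thus at most $2\mu/(\rho^j\theta)=4\rho Q^2$. If $\mu=0$, there are no successes and no such passes.

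At the end of the scale only the roots contribute to the sum. They contribute at most

$$2^J\lambda\cdot\mu/\rho^J=2^{-J^2}\lambda\mu\le\lambda\mu/q=\delta\mu.\qquad\square$$

Let $S$ be the largest value of $s$. Since $J^2\le\log_2q+O(J)$, we have $S\le q^2\,2^{O(J)}$. In the next lemma, $n$ and $m$ refer to one window.

**Lemma 4** *After an initialization with work $O(mS)$, a pass and the subsequent flips and dual step can be carried out with work $O(m\log S)$ and depth $S\log^{O(1)}(nS)$.*

**Proof.** *Blossoms.* We store the slack of every edge. The vertices are kept in an order in which every blossom is an interval, and every blossom stores its cycle and the sizes of its children. Prefix sums restore this order after a pass and produce adjacency arrays for $H$.

The blossoms dissolved inside one node in one dual step were all formed in the same tree, because older ones have $z>0$. They have $O(S)$ children in total. One processor dissolves them, finding the child that holds a given vertex by binary search.

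Similarly, one processor per tree maintains the stack and a union-find structure for the new blossoms, and traces the paths $P(\cdot)$ at the end by the usual pointers [10]. For a tree with $p$ nodes this takes time $O(p\log S)$.

*Steps.* The pass proceeds in synchronous steps. A tree that prepares a Shrink move is *busy* for as many steps as this takes. It publishes the result at the start of a step, unless it has been frozen in the meantime. Also at the start of a step, trees with a low top node record their success.

Every other running tree inspects a *batch* of the undiscarded edges at its top node $x$. If $x$ has $d$ edges, the batch size is reset to $\lceil d/S\rceil$ whenever the stack changes, and it doubles whenever a batch is discarded. A step has four parts.

1. A tree whose batch permits a Shrink move starts to prepare one.
2. The other trees offer all edges of their batches that permit a Grow move. We compute a maximal matching between these trees and the pairs concerned, and carry out the matched moves.
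3. The remaining trees inspect their batches again and offer all edges that permit a Meet move. We compute a maximal matching in the resulting graph on the trees and the free low nodes, and carry out the matched moves.
4. A tree that has neither moved, become busy nor been frozen discards its batch, and pops $x$ if no edge is left.

By maximality, a batch discarded in part 4 contains no useful edge. So the steps form a valid pass.

A tree changes its stack $O(S)$ times, and it discards $O(\log S)$ batches between two changes. Including the busy steps, the pass therefore has $O(S\log S)$ steps.

Between two changes of the stack, the number of inspected edges is at most $\lceil d/S\rceil$ plus three times the number of discarded edges. Each node is on top for $O(S)$ such periods, and there are $O(n)$ periods in all. Hence $O(m)$ edges are inspected in the pass, each at cost $O(\log S)$.

*Building the graphs.* The Fact needs adjacency arrays for the graphs in parts 2 and 3. Parallel edges are removed by concurrent writes to a table indexed by pairs, which needs no initialization. The offered edges are already grouped by the offering tree. To group them by their other end we use the following routine.

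A set of $t$ distinct numbers from a range of size $O(mS)$ can be sorted with work $O(t\log S+m/S^2+1)$. For this, split the range into blocks of length $S^3$ and keep a binary tree of counters, initially zero, over each block. The numbers climb these trees to count themselves. We take prefix sums over the blocks. The numbers then descend to find their ranks and clear the counters.

We apply the routine twice. Sorting the offered edges by their positions in the adjacency arrays of their other ends groups them by node. We then sort these nodes by the number of their tree or pair and their index within it. This groups the edges as required.

Summed over all steps, the sorting and the maximal matchings need work $O(m\log S)$. Every step has depth $\log^{O(1)}(nS)$. $\square$

**Proof of Theorem 1.** By Lemma 3, a call of Window makes $q^2\,2^{O(J)}$ passes.

Line 13 of Figure 2 needs $M$ explicitly. We obtain it by dissolving a copy of the blossoms from the outside in, treating those formed in one pass together. There is at most one layer per earlier pass, and a layer costs no more than a pass. Over all scales this adds a factor $O(k)\le2^{O(J)}$.

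Disjoint paths and cycles can be processed with linear work and polylogarithmic depth by repeatedly merging neighbours along a maximal matching. Each round shrinks the unfinished components by a constant factor. This finds the paths in line 13. It also solves line 4 of Figure 1, if every merged piece stores its best weight for each of the four states of its two ends.

After line 1 of Figure 1 there are $O(\log n)$ windows. A stable counting sort of the adjacency arrays by window, performed on blocks of $O(\log n)$ entries, produces their adjacency arrays with work $O(m)$. We treat the windows one after the other. For line 3, every vertex records the largest even and the largest odd index of a matching that covers it.

The windows have at most $2m$ edges in total. By Lemma 4 the work is $m\,q^2\,2^{O(J)}$ and the depth is $q^4\,2^{O(J)}\log^{O(1)}n$. Since $q=O(\varepsilon^{-1}\log^2\varepsilon^{-1})$, the theorem follows. $\square$

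## 4 The performance ratio is $1-\varepsilon$

**Theorem 2** *For $0<\varepsilon\le1/2$ and arbitrary positive weights, the Tree Growing Algorithm has a performance ratio of $1-\varepsilon$.*

The matching $M$ need not be good, since its free vertices may have been moved to places where $y$ is large. The next lemma shows that lines 13 and 14 of Figure 2 repair this.

**Lemma 5** *The matching returned by Window has input weight at least $(1-O(1/b))\,\mathrm{opt}$.*

**Proof.** Let an index $i$ denote the value of a variable at the end of scale $i$. The index $0$ denotes the initial value, with $\lambda_0=b^5/2$. Thus $\lambda_{i-1}=2\lambda_i$. Put

$$D_i=\sum_v y_i(v)+\sum_B z_i(B)\frac{|B|-1}{2}.$$

After line 12 all slacks are nonnegative, and those of $M_i$ are zero. So every matching $X$ satisfies

$$w_i(X)+\sum_{v\text{ free in }X}y_i(v)\le D_i,\tag{2}$$

with equality for $X=M_i$.

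We next bound the change of the weights in scale $i$. A success freezes at most $2s$ pairs. So the dual steps of one epoch raise the weights by at most $Q\cdot\theta\cdot2s\cdot2\delta=4\delta\mu$ in total. By (I1), line 12 changes each weight by at most $2\delta$, and it affects at most $\mu$ edges of any matching. Hence every matching $X$ satisfies

$$|w_i(X)-w_{i-1}(X)|\le\eta_i:=(4J+2)\,\delta_i\mu_i .\tag{3}$$

Let $\varphi(X)$ be the number of vertices free in $X$, and put

$$g_i=D_i-w_i(N_i)-\lambda_i\varphi(N_i).$$

Then $g_0=0$. We claim that

$$g_i\le g_{i-1}+\delta_i\mu_i+2\eta_i.\tag{4}$$

Let $F$ be the set of vertices free in $M_i$. Let $Z$ be the set in line 13, so that $N_i=M_i\oplus Z$, and put $X=N_{i-1}\oplus Z$. The matchings $N_i$ and $X$ together contain the same edges as $M_i$ and $N_{i-1}$, counted with multiplicity. With (3) this gives

$$w_i(N_i)\ge w_i(M_i)+w_{i-1}(N_{i-1})-w_{i-1}(X)-2\eta_i,$$

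$$\varphi(N_i)+\varphi(X)=|F|+\varphi(N_{i-1}).$$

By the choice of $Z$, every vertex of $F$ is free in $X$, and $\varphi(N_i)\le|F|$. From (2) and $y_{i-1}\ge\lambda_{i-1}$ we obtain

$$\begin{aligned}
w_i(M_i)&=D_i-y_i(F),\\
w_{i-1}(N_{i-1})&=D_{i-1}-\lambda_{i-1}\varphi(N_{i-1})-g_{i-1},\\
w_{i-1}(X)&\le D_{i-1}-y_{i-1}(F)-\lambda_{i-1}\bigl(\varphi(X)-|F|\bigr).
\end{aligned}$$

Substituting these yields

$$w_i(N_i)\ge D_i+y_{i-1}(F)-y_i(F)-2\lambda_i\varphi(N_i)-g_{i-1}-2\eta_i .$$

Only the change of $y$ on $F$ appears here, and not its size. Since $f=y_{i-1}-\lambda_i$ in scale $i$, Lemma 3 gives

$$y_{i-1}(F)-y_i(F)\ge\lambda_i|F|-\delta_i\mu_i\ge\lambda_i\varphi(N_i)-\delta_i\mu_i .$$

This proves (4).

Let $L=6k$, so that $2\lambda_L=1/b$, and let $M^*$ be optimal for the input weights $w_0$. By (2), $w_L(M^*)+\lambda_L\varphi(M^*)\le D_L$. Therefore

$$w_L(N_L)\ge w_L(M^*)-2\lambda_L|M^*|-g_L .$$

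All input weights are at least $1$, so $2\lambda_L|M^*|\le\mathrm{opt}/b$. By (1), $\delta_i\mu_i\le2\,\mathrm{opt}/q$. With (3) and (4) we conclude that

$$w_0(N_L)\ge\mathrm{opt}-\frac{\mathrm{opt}}b-\sum_{i=1}^L(\delta_i\mu_i+4\eta_i)\ge\Bigl(1-\frac1b-O\Bigl(\frac{kJ}{q}\Bigr)\Bigr)\mathrm{opt}.$$

As $J=O(k)$ and $q\ge bk^2$, the lemma follows. $\square$

**Proof of Theorem 2.** Line 1 of Figure 1 reduces the optimum by at most a fraction $1/b$. Let $\mathrm{opt}$ now denote the optimum of the remaining graph.

Let $\nu(t)$ be the largest size of a matching whose edges all weigh at least $t$. The greedy matching has at least $\nu(t)/2$ such edges, so $\int_0^\infty\nu(t)\,dt\le2\,\mathrm{opt}$. Since $\nu$ is nonincreasing, $\sum_{c\in\mathbb Z}b^c\nu(b^c)\le4\,\mathrm{opt}$. Moreover

$$\mathrm{opt}(G_r)\le b^{3r-1}\nu(b^{3r-1})+\int_{b^{3r-1}}^{b^{3r+4}}\nu(t)\,dt .$$

Hence $\sum_r\mathrm{opt}(G_r)\le8\,\mathrm{opt}$.

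We show that the union of the matchings computed in line 2 contains a good matching. Start with an optimal matching $Y$ and treat every $r$ in turn. Call an edge of $Y\setminus A_r$ *heavy* or *light* if its weight lies above or below the window $G_r$. Call it *central* if its weight lies in $[b^{3r},b^{3r+3})$.

For every heavy edge, delete from $Y$ the nearest central edge in each direction along its component of $Y\oplus A_r$. Then, for every remaining central edge, delete the nearest light edge in each direction. The deleted edges weigh at most

$$\frac2b\Bigl(b^{3r+4}\nu(b^{3r+4})+b^{3r}\nu(b^{3r})\Bigr).$$

Now every component of $Y\oplus A_r$ that contains a central edge lies in $G_r$. Let $K$ be the union of these components. As $A_r\oplus K$ is a matching of $G_r$, Lemma 5 shows that replacing $Y$ by $Y\oplus K$ loses at most $O(1/b)\,\mathrm{opt}(G_r)$.

After this replacement, every edge of $Y$ with weight in $[b^{3r},b^{3r+3})$ belongs to $A_r$, and only edges of $A_r$ have been added. So in the end $Y$ lies in $\bigcup_rA_r$. The total loss is $O(\mathrm{opt}/b)$.

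In line 3, an edge $e\in A_r$ causes the deletion of at most two edges from each of $A_{r-2},A_{r-4},\dots$. These edges weigh at most $4w(e)/b$ together. So line 3 deletes edges of total weight at most $32\,\mathrm{opt}/b$.

The matching returned in line 4 therefore weighs at least $(1-O(1/b))\,\mathrm{opt}(G)$. For a sufficiently large constant $C$ this is at least $(1-\varepsilon)\,\mathrm{opt}(G)$. $\square$

## 5 Concluding remarks

The number of passes and the number of steps per pass are bounded in terms of $\varepsilon$ alone. Powers of $\log n$ enter the depth only through the maximal matchings, the prefix sums, the contraction of paths and cycles, and the number of windows.

Only $\varepsilon^{-1-o(1)}$ dual steps are made per window. The second factor $1/\varepsilon$ in the work comes from the passes that are repeated because too many trees were frozen. We leave open whether these repetitions can be made local. That would bring the work close to the sequential bound of [5].
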